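# Light RUMs without a Packing Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random utility model (RUM) describes a population of users, each of whom ranks $n$ items and picks the best one on offer. Chierichetti, Kumar and Tomkins (2021) proved that, for each fixed $0<\epsilon<1/4$, approximating all the choice distributions of a RUM to within total variation distance $\epsilon$ takes $\tilde\Theta(n^2)$ bits. We give a simpler proof of this theorem. The lower bound becomes one identity followed by one application of Hoeffding's inequality, with no code and no family of pairwise distant RUMs. At error $(1-\alpha)/4$, it also improves from $\alpha^3n^2/6-O(1)$ to $\alpha^2(n^2-1)/6$ bits. The same identity shows that, for fixed $0<\epsilon<1/4$, a mixture of multinomial logits needs $\Omega(n)$ components to approximate a worst-case RUM, which is optimal.

## 1. Introduction

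RUMs are a standard model of discrete choice. A user is drawn from a population, is shown a *slate* of items, and selects the one she ranks highest. Writing the model down explicitly takes a probability for each of the $n!$ rankings. Chierichetti et al. (2021) asked how much space is needed if the choice probabilities may be slightly wrong, and found the answer to be nearly quadratic. We prove their theorem in the following form.

**Theorem 1.** *Let $n\ge2$, and measure the error of a representation by its largest total variation distance from the RUM over all slates.*

*(i) For each $0<\epsilon<1$, the RUMs on $n$ items can be represented with error $\epsilon$ using $O(\epsilon^{-2}n^2\log n)$ bits.*

*(ii) For each $0<\alpha<1$, the number of bits needed to represent them with error $(1-\alpha)/4$ is at least*
$$\frac{\alpha^2}{2\ln2}\left\lfloor\frac{n^2}{4}\right\rfloor\ \ge\ \frac{\alpha^2(n^2-1)}{6}.$$

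For every $\alpha$, part (ii) implies the original bound of $\alpha^3n^2/6-O(1)$ bits (Chierichetti et al., 2021, Corollary 7).

**Related work.** The difficulty lies in part (ii). The original proof is a packing argument: it produces $2^{\Omega(n^2)}$ RUMs, any two of which are far apart on some slate. For small error, a quadratic bound also follows from the itemset sketching bounds of Liberty et al. (2016), the simpler of which combines VC dimension with an error-correcting code.

That connection is due to Chierichetti et al. (2026), who also give the simplest earlier proof we know. Their proof is for error $0.05$, and applies even to per-item error. It encodes a binary matrix in a distribution over sets and shows that two independent instances are unlikely to be close. It then extracts a packing by a union bound over pairs, applies the pigeonhole principle and the triangle inequality, and reduces from set distributions to RUMs.

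**Our approach.** We never compare two RUMs. We fix the content of the memory and bound the probability that it is accurate for *one* random RUM. Its error on our test slates is then a sum of independent bounded terms, so Hoeffding's inequality ends the proof. Neither a packing nor a decoding step is needed, and the whole range $\epsilon<1/4$ is covered with no parameter to tune.

The ingredients are not new. The sampling proof of part (i) is that of Chierichetti et al. (2021), and is included for completeness. They also use $\Theta(n)$ fixed test slates, and, as far as we recall, our hard instances are theirs in matrix notation. Giving each row of a binary matrix a private item is explicit in Chierichetti et al. (2026). Bounding the mass served by a single codeword is the classical converse argument of rate–distortion theory (Shannon, 1959). Our contribution is to observe that this argument applies directly to the reported winning probabilities.

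**Organization.** Sections 2–4 contain the entire proof of Theorem 1. Section 5 treats mixtures of multinomial logits, and Section 6 treats small slates. Appendix A extends the $\Omega(n^2)$ bound to each fixed error below $1/2$.

## 2. Preliminaries

A *slate* is a nonempty subset of $[n]=\{1,\dots,n\}$. A *choice model* $Q$ assigns to each slate $S$ a distribution $Q_S$ on $S$. A *RUM* is a distribution $D$ on the permutations of $[n]$. It defines a choice model, in which $D_S(i)$ is the probability that $i$ *wins* in $S$, i.e., is the highest-ranked item of $S$.

Choice models $Q$ and $D$ are *$\epsilon$-close* if each slate $S$ satisfies
$$|Q_S-D_S|_{\rm tv}=\frac12\sum_{i\in S}|Q_S(i)-D_S(i)|=\max_{A\subseteq S}\big(Q_S(A)-D_S(A)\big)\le\epsilon .$$

A *$b$-bit representation with error $\epsilon$* associates a choice model with each string in $\{0,1\}^b$, so that every RUM is $\epsilon$-close to at least one of these $2^b$ models. There is no restriction on running time.

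The proof of Theorem 1 uses one external result.

**Fact 2** (Hoeffding, 1963). *Let $\bar Y$ be the average of $N$ independent random variables, each taking values in some interval of length $1$. For $\gamma>0$, each of the events $\bar Y\ge\mathbb E\bar Y+\gamma$ and $\bar Y\le\mathbb E\bar Y-\gamma$ has probability at most $e^{-2\gamma^2N}$.*

## 3. An Upper Bound on the Size of an Approximate Representation

It is enough to store a sample of the users.

**Theorem 3.** *Let $0<\epsilon,\delta<1$ and $t=\lceil(n\ln3+\ln\delta^{-1})/(2\epsilon^2)\rceil$. Let $\tilde D$ be uniform on $t$ independent samples from a RUM $D$. With probability at least $1-\delta$, the RUM $\tilde D$ is $\epsilon$-close to $D$.*

*Proof.* For a slate $S$ and a set $A\subseteq S$, the quantity $\tilde D_S(A)$ is an average of $t$ independent indicators of mean $D_S(A)$. By Fact 2, it exceeds $D_S(A)+\epsilon$ with probability at most $e^{-2\epsilon^2t}\le\delta3^{-n}$. There are at most $3^n$ pairs $(A,S)$, so a union bound gives the claim. ∎

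Taking $\delta=1/2$ and writing each permutation with $n\lceil\log_2n\rceil$ bits proves Theorem 1(i).

## 4. A Lower Bound on the Size of an Approximate Representation

Let $U,V\subseteq[n]$ be disjoint and nonempty, and let $m=|U|$. Given a matrix $X\in\{0,1\}^{U\times V}$, the RUM $D^X$ chooses uniformly at random (u.a.r.) among $m$ users, one for each $i\in U$. User $i$ has the ranking
$$\{j\in V: X_{ij}=0\}\ \succ\ i\ \succ\ \text{all other items},$$
with each block in increasing order.

For $j\in V$, consider the slate $S_j=U\cup\{j\}$. User $i$ picks $i$ from it if $X_{ij}=1$, and picks $j$ otherwise. In particular, no other user picks $i$. This gives the identity we need.

**Observation 4.** *For each $i\in U$ and $j\in V$, we have $D^X_{S_j}(i)=X_{ij}/m$.*

An accurate model must therefore estimate the entries of $X$ better than chance, which a fixed model is very unlikely to do.

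**Theorem 5.** *Let $1\le m<n$ and $0<\alpha<1$. A representation with error $\epsilon=(1-\alpha)/4$ needs at least $\alpha^2m(n-m)/(2\ln2)$ bits, even if accuracy is required only on slates of size $m+1$.*

*Proof.* Let $U=[m]$, $V=[n]\setminus U$ and $N=m(n-m)$. Fix a choice model $Q$, draw $X$ u.a.r., and set
$$Y_{ij}=\big|X_{ij}-m\,Q_{S_j}(i)\big|\qquad(i\in U,\ j\in V).$$
These $N$ variables are independent. Each equals $|a|$ or $|1-a|$ according to a fair coin, where $a=mQ_{S_j}(i)$ is a constant. The two values differ by at most $1$ and sum to at least $1$. So Fact 2 applies to their average $\bar Y$, and $\mathbb E\bar Y\ge1/2$.

If $Q$ is $\epsilon$-close to $D^X$ on the slates $S_j$, then Observation 4 gives $\sum_{i\in U}Y_{ij}\le2\epsilon m$ for each $j$, and hence
$$\bar Y\le2\epsilon=\frac12-\frac\alpha2 .$$
By Fact 2, this has probability at most $e^{-\alpha^2N/2}$. Every $X$ must be served by one of the $2^b$ models of the representation, so $2^b e^{-\alpha^2N/2}\ge1$. ∎

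Taking $m=\lfloor n/2\rfloor$ gives $m(n-m)=\lfloor n^2/4\rfloor\ge(n^2-1)/4$. Since $8\ln2<6$, this completes the proof of Theorem 1.

## 5. RUMs vs Mixtures of MNLs

A *multinomial logit* (MNL) has positive weights $w(1),\dots,w(n)$. It picks $i\in S$ with probability $w(i)/w(S)$, where $w(S)=\sum_{k\in S}w(k)$. McFadden & Train (2000) showed that mixtures of MNLs approximate RUMs arbitrarily well. Chierichetti et al. (2021) determined the required number of components to be $\tilde\Theta(n)$, by a route that involves rounding the weights.

Observation 4 yields the exact order, with no rounding. On the slates $S_j$, an MNL contributes a matrix of rank one. As in Lindsey's lemma, we test such matrices against a Hadamard matrix.

**Theorem 6.** *(i) For $0<\epsilon<1$, each RUM on $[n]$ is $\epsilon$-close to a mixture of $O(n/\epsilon^2)$ MNLs.*

*(ii) For each $n\ge3$ there is an explicit RUM on $[n]$ such that, for each $0<\alpha<1$, any mixture of MNLs that is $(1-\alpha)/4$-close to it has at least $\alpha^3(n-2)/108$ components.*

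*Proof.* (i) This is the known argument. Apply Theorem 3 with error $\eta=\epsilon/2$ and $\delta=1/2$. Replace each sampled permutation by the MNL that gives weight $\eta^s$ to its $s$th best item. In any slate, this MNL picks the winner of the permutation with probability at least $1/(1+\eta+\eta^2+\cdots)=1-\eta$. The total error is at most $2\eta$.

(ii) Let $r$ be the largest power of two with $2r-1\le n$, and let $m=r-1\ge(n-2)/4$. Choose disjoint $U,V$ with $|U|=m$ and $|V|=r$. Let $H\in\{\pm1\}^{U\times V}$ be the Sylvester–Hadamard matrix of order $r$ without its all-ones row. Its rows are orthogonal, and each has $r/2$ positive entries. Our RUM is $D^X$, where $X_{ij}=(1+H_{ij})/2$.

Let $Q$ mix the MNLs $w_1,\dots,w_t$ with probabilities $p_1,\dots,p_t$. For $i\in U$ and $j\in V$,
$$Q_{S_j}(i)=\sum_{\ell=1}^t c_\ell(i)\,z_\ell(j),\qquad c_\ell(i)=\frac{p_\ell\,w_\ell(i)}{w_\ell(U)},\qquad z_\ell(j)=\frac{w_\ell(U)}{w_\ell(S_j)}.$$
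The $c_\ell(i)$ are nonnegative with $\sum_{\ell,i}c_\ell(i)=1$, and $0\le z_\ell(j)\le1$.

Set $h_\ell(i)=\frac1r\sum_jH_{ij}z_\ell(j)$ and $\beta=\alpha/3$. By Bessel's inequality, $\sum_ih_\ell(i)^2\le\frac1r\sum_jz_\ell(j)^2\le1$. Thus, for each $\ell$, at most $\beta^{-2}$ rows have $h_\ell(i)>\beta$. The set $G$ of rows with $h_\ell(i)\le\beta$ for all $\ell$ therefore has at least $m-t/\beta^2$ elements.

If $Q$ is $(1-\alpha)/4$-close to $D^X$, then by Observation 4,
$$
\begin{aligned}
\frac{1-\alpha}{2}&\ge\frac1r\sum_{j\in V}\sum_{i\in G}H_{ij}\big(D^X_{S_j}(i)-Q_{S_j}(i)\big)\\
&=\frac{|G|}{2m}-\sum_{\ell=1}^t\sum_{i\in G}c_\ell(i)h_\ell(i)\ \ge\ \frac12-\frac{t}{2\beta^2m}-\beta .
\end{aligned}
$$
Rearranging gives $t\ge\beta^2(\alpha-2\beta)m=\alpha^3m/27$. ∎

## 6. Slates of Bounded Size

When only slates of size at most $k$ matter, Chierichetti et al. (2021, Theorem 17) obtain a lower bound of $\alpha^3nk/6-O(n/k)$ bits by concatenating RUMs on disjoint blocks. In our proof it suffices to change the shape of the matrix.

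**Theorem 7.** *Let $2\le k\le n$ and $0<\epsilon,\alpha<1$, and require accuracy only on slates of size at most $k$. Then $O(\epsilon^{-2}nk\log^2n)$ bits suffice for error $\epsilon$, and $\alpha^2(nk-3)/6$ bits are necessary for error $(1-\alpha)/4$.*

*Proof.* There are at most $(2n)^k$ pairs $A\subseteq S$ with $1\le|S|\le k$. Using this count in place of $3^n$ in Theorem 3 gives the upper bound.

For the lower bound, apply Theorem 5 with $m=\min\{k-1,\lfloor n/2\rfloor\}$. If $m=k-1$, then $m(n-m)\ge(k/2)(n/2)$. Otherwise, $m(n-m)=\lfloor n^2/4\rfloor$. In both cases, $m(n-m)\ge(nk-3)/4$. ∎

## 7. Conclusions

Both halves of Theorem 1 come from Hoeffding's inequality and a union bound. The union ranges over the $3^n$ tests in the upper bound, and over the $2^b$ memory contents in the lower bound. For fixed $0<\epsilon<1/4$, the number of MNLs is now determined up to a constant factor. We leave open the factor of $\log n$ between the two bounds on the number of bits.

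## A. A Lower Bound for Every Error below 1/2

This appendix is not needed for Theorem 1. It shows that fixing the memory first also handles the per-item error studied by Chierichetti et al. (2026), for every fixed error below $1/2$. For per-item estimates this range is the best possible, since always answering $1/2$ takes no memory.

We use concentration in product spaces (McDiarmid, 1998). Let $Z$ be uniform on $[K]^N$, and let $d$ be the Hamming distance divided by $N$. For each nonempty $A\subseteq[K]^N$ and each $s\ge0$,
$$\Pr[Z\in A]\cdot\Pr[d(Z,A)\ge s]\le e^{-s^2N/2}.\tag{1}$$

**Theorem 8.** *Let $0<\gamma<1/2$, $K=\lceil4/\gamma\rceil$, $n\ge2K$, and $N=\lfloor n/(2K)\rfloor\lfloor n/2\rfloor$. Suppose each RUM $D$ on $[n]$ can be encoded in $b$ bits, from which every $D_S(i)$ can be estimated to within $1/2-\gamma$. Then $b\ge\gamma^2N/8-2$, which is $\Omega(n^2)$ for fixed $\gamma$. In particular, this holds for representations with total variation error $1/2-\gamma$.*

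*Proof.* Let $m=\lfloor n/(2K)\rfloor$. Choose a set $V$ of $\lfloor n/2\rfloor$ items, and label $mK$ other items by the pairs $(i,a)\in[m]\times[K]$. For $X\in[K]^{[m]\times V}$, consider the RUM that chooses u.a.r. among the following $m$ users. User $i$ gives utility $a$ to item $(i,a)$, utility $X_{ij}+1/2$ to $j\in V$, and utility $0$ to all other items. She ranks by utility, breaking ties in a fixed order.

For $Y\in[K]^{[m]\times V}$ and $j\in V$, consider the slate $\{j\}\cup\{(i,Y_{ij}):i\in[m]\}$. User $i$ picks $j$ from it exactly when $X_{ij}\ge Y_{ij}$. Averaged over $j$, the winning probability of $j$ is therefore
$$g_X(Y)=\frac1N\,\big|\{(i,j):X_{ij}\ge Y_{ij}\}\big| .$$
This function is $1$-Lipschitz with respect to $d$, and $g_X(X)=1$.

Draw $X$ u.a.r., and obtain $X^+$ by adding $1$ to each entry, with $K$ wrapping around to $1$. Then $g_X(X^+)$ is the fraction of entries of $X$ equal to $K$, which has mean $1/K\le\gamma/4$. Call $X$ *typical* if $g_X(X^+)\le\gamma/2$. By Fact 2, $X$ fails to be typical with probability at most $e^{-\gamma^2N/8}$.

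Now fix a memory content. Let $f(Y)$ be the average over $j$ of its estimates of the winning probabilities above, and let
$$L=\{Y:f(Y)\le1/2\},\qquad R=\{Y:f(Y)\ge1/2\}.$$
Suppose this content is accurate for a typical $X$. Then $|f-g_X|\le1/2-\gamma$ everywhere, so $g_X\le1-\gamma$ on $L$ and $g_X\ge\gamma$ on $R$. Hence $X$ is at distance at least $\gamma$ from each point of $L$, and $X^+$ is at distance at least $\gamma/2$ from each point of $R$.

One of the fixed sets $L,R$ contains at least half of all matrices, and both $X$ and $X^+$ are uniform. By (1), the content is accurate and $X$ is typical with probability at most $2e^{-\gamma^2N/8}$. Each content thus serves at most a $3e^{-\gamma^2N/8}$ fraction of the matrices, so $2^b\cdot3e^{-\gamma^2N/8}\ge1$. ∎
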